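# Comparing Robust-to-Dynamics Linear Programs: Equality Is Decidable, Inclusion Is Not

Claude

*Autonomous unpublished manuscript*

***Abstract*— The feasible set of a robust-to-dynamics linear program consists of the initial conditions whose trajectories under a discrete-time linear system never leave a closed polyhedron. This set need not be semialgebraic, and testing whether it contains a given point is equivalent to the Positivity Problem for linear recurrences. We prove that it is nevertheless decidable whether two such sets, given by rational data, are equal. The procedure assumes nothing about stability, diagonalizability or boundedness, but comes with no bound on its running time. We also prove that it is undecidable whether one such set is contained in another, even for two fixed power-bounded matrices and full-dimensional origin-symmetric polytopes.**

***Index Terms*— Robust optimization, maximal invariant sets, linear loops, decidability.**

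## I. Introduction

Robust-to-dynamics optimization, introduced by Ahmadi and Günlük [1], [2], concerns decisions that must remain feasible while a dynamical system moves them. Its basic case is the *robust to linear dynamics linear program* (R-LD-LP). Given a closed polyhedron $P\subseteq\mathbb R^n$ and a matrix $G$, one minimizes a linear function over

$$\mathcal S(P,G):=\{x\mid G^kx\in P,\ k=0,1,2,\ldots\}.\tag{1}$$

In control theory, (1) is the maximal output admissible set [3]. In program verification, it is the set of real inputs on which the loop "while $x\in P$ do $x:=Gx$" runs forever.

The set (1) is a computable polytope under three hypotheses: the spectral radius $\rho(G)$ is less than one, $P$ is bounded, and the origin is interior to $P$ [1], [3]. If any one of them is dropped, no finite truncation of (1) need suffice [2]. In general the set is not even semialgebraic [4], and the pair $(P,G)$ is the only finite description at hand.

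Our goal is to determine whether such descriptions can be compared. If the model and the constraints are both replaced, is the set of safe initial conditions the same? Is every previously safe point still safe? The answers are in the last two rows of the following table.

| **Question (rational data)** | **Status** |
|---|---|
| Is $\mathcal S(P,G)$ empty? | Decidable [5], [6] |
| Is $x\in\mathcal S(P,G)$? | Equivalent to the Positivity Problem |
| Is $\mathcal S(P,G)=\mathcal S(Q,H)$? | Decidable (Theorem 3.1) |
| Is $\mathcal S(P,G)\subseteq\mathcal S(Q,H)$? | Undecidable (Theorem 4.2) |

The Positivity Problem asks whether every term of a linear recurrence is nonnegative. It is decidable up to order five [7], and decidability for recurrences without repeated roots has recently been announced [8], [9]. To our knowledge the general case is open. We use none of these results. Theorem 3.1 rests instead on a rigidity property: if two systems have the same feasible set, then their extreme constraints agree for reasons that can be verified by finitely many algebraic identities.

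The closest earlier positive results are the termination theorems of Tiwari [5] and Braverman [6], which cover the case $Q=\emptyset$, and the computation of nontermination sets in two variables by Dai and Xia [4]. Undecidability is known for other questions that involve switching [2], guarded transitions [10], or repeated visits to a target from a semialgebraic initial set [11]. In Theorem 4.2 each set is defined by one matrix and one convex polyhedron. Our lemma on intersections of orbits is related to work of Ghioca and Nguyen [12] and of Bell, Chen and Hossain [13]. The undecidability proof uses Richardson's method [14] of turning a Diophantine equation into a real inequality.

## II. Feasible sets and cones of orbits

We start with two ways in which different systems can have the same feasible set.

*Example 2.1:* Let $U(s,y,z)=(s,\ y-s,\ z-2y+s)$ and $P=\{s=1,\ z\ge y\}$. At time $k$ the inequality $z\ge y$ becomes

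$$z-(2k+1)y+k(k+1)s\ge0.\tag{2}$$

Thus $\mathcal S(P,U)$ is a planar set with the infinitely many vertices $(y,z)=(m,m^2)$, $m=1,2,\ldots$. It equals $\mathcal S(P\cap U^{-1}P,U^2)$, because the two lists of constraints match along arithmetic progressions.

Next let $P=[-1,1]^2$. Every rotation through an irrational multiple of $2\pi$ has the unit disk as its feasible set [1]. Here the lists of constraints need not match, but each lies in the limit set of the other.

Three questions arise:

1) Are these the only mechanisms behind an equality of feasible sets?
2) Can they be recognized without solving the Positivity Problem?
3) Does anything similar hold for inclusion?

Theorem 2.7 answers the first question. Sections III and IV answer the other two.

### A. Reduction to cones

In Sections II and III, vectors and matrices given as data may have real algebraic entries. For a matrix $G$ and a finite set of vectors $\mathcal A$, let

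$$C(G,\mathcal A):=\overline{\operatorname{cone}}\{G^ka\mid a\in\mathcal A,\ k\ge0\},$$

where cone denotes the convex conic hull. This is the smallest closed convex cone that contains $\mathcal A$ and is mapped into itself by $G$.

*Lemma 2.1:* Equality of sets of the form (1) reduces to equality of cones of the form $C(G,\mathcal A)$.

*Proof:* Write $P=\{x\mid\alpha_i^Tx\le\beta_i,\ i=1,\ldots,m\}$ and let

$$\hat{\mathcal S}:=\{(x,\tau)\mid\tau\ge0,\ \alpha_i^TG^kx\le\tau\beta_i\ \text{ for all } i,k\}.$$

This is the dual cone of $C(\hat G,\mathcal A)$, where $\hat G=\operatorname{diag}(G^T,1)$ and $\mathcal A$ consists of $(0,1)$ and the vectors $(-\alpha_i,\beta_i)$. The set $\mathcal S(P,G)$ is empty exactly when $\tau\le0$ on $\hat{\mathcal S}$, that is, when adding $(0,-1)$ to $\mathcal A$ does not change $C(\hat G,\mathcal A)$. If $\mathcal S(P,G)$ is nonempty, then $\hat{\mathcal S}$ is the closed cone generated by $\mathcal S(P,G)\times\{1\}$. Hence two nonempty feasible sets are equal exactly when their cones are. ∎

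From now on we compare $C_G:=C(G,\mathcal A)$ with $C_H:=C(H,\mathcal B)$. Every definition and statement also applies with the two systems exchanged. We write $x\sim y$ if $x$ and $y$ are nonzero and proportional.

Replacing $(G,\mathcal A)$ by $(G^M,\{G^ja\mid a\in\mathcal A,\ 0\le j<M\})$ does not change the cone. Do this for both systems, with $M\ge n$ a multiple of the number of roots of unity in the field generated by their eigenvalues. We may then assume the following.

- **(N1)** $\mathbb R^n=\ker G\oplus\operatorname{im}G=\ker H\oplus\operatorname{im}H$.
- **(N2)** The nonzero eigenvalues of $G$ and $H$ lie in a multiplicative group $\Gamma$ that contains no root of unity other than $1$.

Both properties pass to quotients by invariant subspaces.

A *$\Gamma$-sequence* is a finite sum $u_k=\sum_{\gamma\in\Gamma}p_\gamma(k)\gamma^k$, $k\ge1$, where the $p_\gamma$ are polynomials. Any polynomial evaluated along $G^ka$ or $H^kb$ is such a sequence. Sums, products and restrictions to arithmetic progressions preserve the class. These sequences satisfy explicit linear recurrences, so finitely many terms determine whether one is identically zero.

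We use three known facts.

- **(F1)** The first-order theory of the reals with algebraic constants is decidable, and one can compute an algebraic point in any nonempty set that it defines [15].
- **(F2)** Let $\theta=(\theta_1,\ldots,\theta_m)$ be algebraic numbers of modulus one. A basis of the lattice $\{e\in\mathbb Z^m\mid\prod_i\theta_i^{e_i}=1\}$ is computable [16]. By Kronecker's theorem, the set of limit points of $\theta^k$, as $k\to+\infty$ or as $k\to-\infty$, is the group of all $t$ with $|t_i|=1$ and $\prod_i t_i^{e_i}=1$ for every $e$ in this lattice. These facts are used in the same way in [7].
- **(F3)** If a nonzero complex linear recurrence has nonzero characteristic roots, and no ratio of two distinct roots is a root of unity, then its number of zeros is bounded by a function of its order alone [17]. In particular, a $\Gamma$-sequence with infinitely many zeros is identically zero.

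### B. Limit directions

Suppose $Ga\neq0$. For $k\ge1$ we have $G^ka=\sum_\lambda\lambda^kp_\lambda(k)$, where $\lambda$ ranges over nonzero eigenvalues and the $p_\lambda$ are nonzero vector polynomials. Let $\rho$ be the largest modulus that occurs, and let $d$ be the largest degree of a $p_\lambda$ with $|\lambda|=\rho$. Let $\Lambda$ be the set of $\lambda$ attaining both.

For $\lambda\in\Lambda$, the leading coefficient $v_\lambda$ of $p_\lambda$ is an eigenvector for $\lambda$. Let $T$ be the group that (F2) associates with $(\lambda/\rho)_{\lambda\in\Lambda}$, and put

$$a_k:=\frac{G^ka}{k^d\rho^k},\qquad \omega_a:=\sum_{\lambda\in\Lambda}v_\lambda,\qquad \Omega_a:=\Big\{\sum_{\lambda\in\Lambda}t_\lambda v_\lambda\ \Big|\ t\in T\Big\}.$$

*Lemma 2.2:* The set $\Omega_a$ is the set of limit points of $(a_k)$. It is a computable compact semialgebraic subset of $C_G\setminus\{0\}$, and $\operatorname{dist}(a_k,\Omega_a)\le\kappa/k$ for a computable $\kappa$. The union of lines $\mathbb R\Omega_a$ is the zero set of a computable polynomial.

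*Proof:* We have $a_k=\sum_{\lambda\in\Lambda}(\lambda/\rho)^kv_\lambda+O(1/k)$ with an explicit constant, and the $v_\lambda$ are linearly independent. Together with (F2), this gives all claims but the last.

Fix $\lambda_1\in\Lambda$ and let $T'$ be the group associated with $(\lambda/\lambda_1)_{\lambda\in\Lambda}$. It is the image of $T$ under $t\mapsto t/t_{\lambda_1}$. A nonzero real vector lies in $\mathbb R\Omega_a$ exactly when it is a complex multiple of a point of $\Omega_a$. Equivalently, it has the form $\sum z_\lambda v_\lambda$ with $z_{\lambda_1}\neq0$ and $z/z_{\lambda_1}\in T'$. This says that all $|z_\lambda|^2$ are equal and that $z$ satisfies finitely many computable homogeneous binomial equations. A sum of squares combines these conditions and the linear equations of the span into one polynomial. ∎

If $Ga\ne0$, define $D_a:=\{a\}\cup\{a_k\mid k\ge1\}\cup\Omega_a$. If $Ga=0$, put $D_a:=\{a\}\setminus\{0\}$ and $\Omega_a:=\emptyset$. Let

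$$D_G:=\bigcup_{a\in\mathcal A}D_a,\qquad\Omega_G:=\bigcup_{a\in\mathcal A}\Omega_a,\qquad Z_G:=\{0\}\cup\mathbb R\Omega_G.$$

The set $D_G$ is compact, omits the origin, and generates $C_G$ as a closed cone. Its accumulation points lie in $\Omega_G$.

A superscript $r$, as in $D_a^r$ or $D_G^r$, means that the terms $a_k$ with $k>r$ are omitted from the definition. These sets are computable and semialgebraic. Every point of $D_G$ is within $\delta_r$ of $D_G^r$, where $\delta_r\to0$ is computable. We use the same $\delta_r$ for both systems.

The next lemma is a form of facial reduction [18].

*Lemma 2.3:* The lineality space $C_G\cap-C_G$ is computable. If it is zero, then $C_G=\operatorname{cone}D_G$.

*Proof:* Using (F1), search for an $r$ with

$$\operatorname{dist}(0,\operatorname{conv}D_G^r)>\delta_r\qquad\text{or}\qquad0\in\operatorname{conv}D_G^r.$$

By compactness, the first occurs for some $r$ exactly when $0\notin\operatorname{conv}D_G$. The second occurs for some $r$ exactly when $0\in\operatorname{conv}D_G$, since a convex combination involves finitely many points. So the search stops.

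In the first case $\operatorname{cone}D_G$ is closed and pointed, and hence equals $C_G$. In the second case we compute $v\in D_G^r$ with $-v\in\operatorname{cone}D_G^r$. Then $L=\operatorname{span}\{G^kv\mid k\ge0\}$ is a nonzero invariant subspace contained in $C_G$. The cone $C_G$ is the preimage of the cone of the induced system on $\mathbb R^n/L$, and we continue in that smaller space. ∎

### C. When two orbits meet

Call $a$ *moving* if $Ga$ is neither zero nor an eigenvector. A moving vector $a$ is *pure* if $Ga$ lies in a single generalized eigenspace, and *mixed* otherwise.

*Lemma 2.4:* If $a$ is moving, there are linear forms $w,w'$ with complex algebraic coefficients such that, for all $l\ge1$,

$$\frac{w(G^la)}{w'(G^la)}=\begin{cases}l&\text{if $a$ is pure,}\\ \gamma^l&\text{if $a$ is mixed,}\end{cases}\tag{3}$$

where $\gamma\in\Gamma\setminus\{1\}$. In particular, the vectors $G^la$, $l\ge1$, are pairwise nonproportional.

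*Proof:* As $w$ varies, $l\mapsto w(G^la)$ ranges over all solutions of the recurrence given by the minimal polynomial of the vector $Ga$. These include $l\lambda^l$ and $\lambda^l$ in the pure case. They include $\lambda^l$ and $\lambda'^{\,l}$ with $\lambda\ne\lambda'$ in the mixed case. ∎

A *matched progression* of $b\in\mathcal B$ is a set $\{k_0+Mj\mid j\ge0\}$, with $k_0,M\ge1$, for which there are $a\in\mathcal A$ and integers $l_0,M'\ge0$ such that

$$H^{k_0+Mj}b\sim G^{l_0+M'j}a\qquad\text{for all } j\ge0.\tag{4}$$

For given $a,k_0,l_0,M,M'$, condition (4) is decidable. Nonvanishing is decided by (N1), and the $2\times2$ minors of the two vectors are $\Gamma$-sequences in $j\ge1$.

*Lemma 2.5:* Let $a\in\mathcal A$ and $b\in\mathcal B$ be moving, and suppose that $b$ is pure or $a$ is mixed. Then

$$I:=\{k\ge1\mid H^kb\sim G^la\text{ for some }l\ge1\}$$

is the union of a set of density zero and finitely many matched progressions.

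*Proof:* By Lemma 2.4, each $k\in I$ has a unique $l=l(k)$, and $k\mapsto l(k)$ is injective. A line containing infinitely many points $(k,l(k))$ therefore has positive rational slope. Its integer points with positive coordinates have the form $(k_0+Mj,l_0+M'j)$, $j\ge0$. The minors in (4) vanish for infinitely many $j$, hence for all $j$ by (F3).

We may assume that $I$ has positive upper density. It now suffices to show that all but finitely many points $(k,l(k))$ lie on finitely many lines.

**Both $a$ and $b$ are pure.** By (3), $l(k)=w(H^kb)/w'(H^kb)$. Since $b$ is pure, this is a rational function $R(k)$. Symmetrically, $k=R'(l(k))$ for a rational function $R'$. As $I$ is infinite, $R'\circ R$ is the identity, so $R$ has degree one. It is unbounded on $I$, so it is affine.

**The vector $a$ is mixed.** Put $u_k=w(H^kb)$ and $u_k'=w'(H^kb)$. For $k\in I$ both are nonzero and $u_k/u_k'=\gamma^{l(k)}$. Work in a number field containing all the data. Since $\gamma$ is not a root of unity, this field has an absolute value $|\cdot|_*$, archimedean or not, with $|\gamma|_*\ne1$.

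Let $\mathcal U$ be the space of solutions, over this field, of the recurrence given by the minimal polynomial of $Hb$. It is finite dimensional and contains all forward shifts of $u$ and $u'$. By (F3), there is an $N_0$ such that each nonzero member has at most $N_0$ zeros. Since $I$ has positive upper density, we can fix $W$ such that infinitely many disjoint blocks of $W$ consecutive integers contain at least $2N_0+2$ elements of $I$.

For every $J\subseteq\{1,\ldots,W\}$ of size $N_0+1$, the values of $f\in\mathcal U$ on $J$ determine $f$ linearly. There are finitely many such $J$, so some constant $B$ satisfies

$$\max_{1\le j\le W}|f_j|_*\le B\max_{j\in J}|f_j|_*$$

for all $f\in\mathcal U$ and all such $J$. Consequently, in any block of length $W$, at most $N_0$ of the numbers $|u_k|_*$ are smaller than $1/B$ times their maximum over the block. The same holds for $u'$.

Each chosen block thus contains elements $k<k'$ of $I$ with

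$$B^{-2}\le|\gamma|_*^{\,l(k')-l(k)}\le B^2.$$

The pair $(k'-k,\ l(k')-l(k))$ has finitely many possible values, so some value $(d,e)$ occurs infinitely often. The $\Gamma$-sequence

$$u_{k+d}u_k'-\gamma^eu_ku_{k+d}'$$

then has infinitely many zeros and vanishes identically. Since $u_k'\ne0$ for all large $k$, we obtain $u_{k+d}/u_{k+d}'=\gamma^eu_k/u_k'$ for all large $k$. Hence large elements $k,k_1$ of $I$ that are congruent modulo $d$ satisfy $l(k)-l(k_1)=e(k-k_1)/d$. This gives at most $d$ lines. ∎

The hypothesis cannot be removed, as $G^la=(1,l,l^2)$ and $H^kb=(1,2^k,4^k)$ show. Equality of the cones will let us exclude this situation where it matters.

### D. Extreme rays

Call a nonzero vector *extreme* if it spans an extreme ray of the cone under discussion. If $C_H$ is pointed, Lemma 2.3 shows that every extreme vector is a positive multiple of an element of $D_H$. The next lemma says that extremality propagates backward in time.

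*Lemma 2.6:* Let $C_H$ be pointed, and let $\pi$ be the projection onto $\operatorname{im}H$ along $\ker H$. Suppose that $x\in C_H\cap\operatorname{im}H$ and that $H^mx$ is extreme for some $m\ge1$. Then $x$ is extreme, or $x\sim\pi b$ for some $b\in\mathcal B$.

*Proof:* Write $x=\sum_ix_i$ with the $x_i$ extreme. The vectors $H^mx_i$ lie in $C_H$ and sum to an extreme vector. So one of them, say $H^mx_1$, is a positive multiple of $H^mx$. Since $H^m$ is injective on $\operatorname{im}H$, the vector $\pi x_1$ is a positive multiple of $x$. If $x_1\in\operatorname{im}H$, then $x$ is extreme. Otherwise $x_1$ is a multiple of an element of $D_H\setminus\operatorname{im}H\subseteq\mathcal B$. ∎

Call $b$ *matched* if one of the following holds:

- $H^kb\in Z_G$ for all $k\ge1$;
- finitely many matched progressions of $b$ cover all sufficiently large $k$.

These are the two mechanisms of Example 2.1. By Lemma 2.2 and (F3), the first condition is decidable, and it holds as soon as $H^kb\in Z_G$ for infinitely many $k$.

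We enlarge $\mathcal A$ and $\mathcal B$ by all the vectors $\omega_a$ and $\omega_b$. This changes neither cone. One round suffices, because $\omega_{\omega_b}=\omega_b$ and $\Omega_{\omega_b}=\Omega_b$.

*Theorem 2.7:* Assume (N1) and (N2), and suppose that $C_G=C_H$ is pointed. Let $b\in\mathcal B$.

(i) If $\Omega_b$ contains an extreme vector, then $\omega_b$ is matched. If in addition $\omega_b$ is not an eigenvector, then $\Omega_b\subseteq Z_G$.

(ii) If $H^kb$ is extreme for infinitely many $k$, then $b$ is matched.

*Proof:* First suppose that $Hb$ is an extreme eigenvector. It is proportional to an element of $D_G$, so it lies in $Z_G$ or satisfies (4) with $M'=0$. Thus $b$ is matched. This proves (ii) when $b$ is not moving. It also proves (i) when $\omega_b$ is an eigenvector, since then $\Omega_b\subseteq\mathbb R\omega_b$.

**Proof of (i).** Suppose that $\omega_b$ is not an eigenvector, and let $x=\sum t_\lambda v_\lambda\in\Omega_b$ be extreme. The points

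$$x_m=\sum(\lambda/\rho)^{-m}t_\lambda v_\lambda\in\Omega_b$$

satisfy $H^mx_m=\rho^mx$. They are pairwise nonproportional by (N2). By Lemma 2.6, all but finitely many are extreme, and so they are proportional to pairwise distinct points of $D_G$.

By (F2), every $y\in\Omega_b$ is a limit point of $(x_m)$. Since $D_G$ is compact and omits the origin, $y$ is proportional to an accumulation point of $D_G$. Hence $\Omega_b\subseteq Z_G$, and $\omega_b$ is matched.

**Proof of (ii).** Call $b$ *essential* if it is moving, $H^kb$ is extreme infinitely often, and $H^kb\in Z_G$ only finitely often. This is the only remaining case.

Let $b$ be essential. By Lemmas 2.4 and 2.6, $H^kb$ is extreme for all large $k$. It is therefore proportional to some $G^la$ for all large $k$. Call $a\in\mathcal A$ a *partner* of $b$ if it occurs in this way for infinitely many $k$. The partners, with exponents $l\ge1$, account for all but finitely many $k$.

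*Step 1: every partner $a$ is essential.* The orbit of $a$ contains infinitely many nonproportional extreme vectors, so $a$ is moving. Suppose that $G^la\in Z_H$ infinitely often, and hence for all $l\ge1$. Then some $\mathbb R\Omega_{b'}$ contains infinitely many of the extreme vectors $H^kb$. In particular $\omega_{b'}$ is not an eigenvector. By (i), these vectors lie in $Z_G$, which contradicts the assumption that $b$ is essential.

*Step 2: if $b$ is pure, or if all its partners are mixed, then finitely many matched progressions cover all large $k$.* Lemma 2.5 applies to every partner. So finitely many matched progressions cover a set of density one. Their union is eventually periodic, and therefore contains all large integers.

*Step 3: if $b$ has a pure partner $a$, then $b$ is pure.* By Step 1 we may apply Step 2 to $a$, with the two systems exchanged. One of the resulting progressions,

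$$G^{l_0+Mj}a\sim H^{k_0+M'j}b'\qquad(j\ge0),\tag{5}$$

contains infinitely many vectors proportional to vectors $H^kb$. The left sides of (5) are pairwise nonproportional, so $M'\ge1$ and $b'$ is moving.

Suppose that $b'$ is mixed, and apply its forms from Lemma 2.4 to (5). Since $a$ is pure, we get $\gamma^{k_0+M'j}=R(j)$ for all $j\ge1$, with $R$ a rational function. But $R(j+1)/R(j)\to1$, which gives $\gamma^{M'}=1$ and contradicts (N2). Thus $b'$ is pure. Since $H^kb\sim H^{k'}b'$ for some $k,k'\ge1$, the vector $b$ is pure as well.

By Step 3, the hypothesis of Step 2 always holds. ∎

## III. A decision procedure for equality

Theorem 2.7 controls the orbits that supply infinitely many extreme vectors, and the limit sets that supply any. Invariance will dispose of each remaining orbit through a single conic relation.

*Theorem 3.1:* There is an algorithm that, given rational closed polyhedra $P,Q\subseteq\mathbb R^n$ and matrices $G,H\in\mathbb Q^{n\times n}$, decides whether $\mathcal S(P,G)=\mathcal S(Q,H)$.

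*Proof:* By Lemma 2.1, it suffices to decide whether $C_G=C_H$. The algorithm has three parts, of which the last two run in parallel.

**Reduction to pointed cones.** Arrange (N1) and (N2), and compute both lineality spaces by Lemma 2.3. If they differ, so do the cones. Otherwise the common space is invariant under both matrices, and we pass to the quotient, where both cones are pointed. Add the vectors $\omega_a$ and $\omega_b$ to the generators.

**Search for a difference.** Search for $b\in\mathcal B$, integers $k,r$, and a rational vector $c$ such that

$$c^TH^kb<0\qquad\text{and}\qquad c^Tx>\delta_r\|c\|\ \text{ for all }x\in D_G^r.$$

Run the same search with the systems exchanged. The second condition makes $c$ positive on $D_G$, so success proves that $H^kb\notin C_G$.

Conversely, suppose that $C_H\not\subseteq C_G$. Then some $H^kb$ lies outside $C_G$, and some linear form is negative at this point and nonnegative on $C_G$. Since $C_G$ is pointed, a small perturbation makes the form rational and strictly positive on the compact set $D_G$. The search then succeeds for large $r$.

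**Search for a proof of equality.** A *certificate* for $C_H\subseteq C_G$ consists of integers $r,r'\ge1$, a rational vector $c$, a subset $\mathcal B_1\subseteq\mathcal B$, and finitely many identities of the form (4), satisfying four conditions.

1) $c^Tx>\delta_r\|c\|$ for all $x\in D_G^r\cup D_H^r$.

2) For each $b\in\mathcal B_1$, either $H^kb\in Z_G$ for all $k\ge1$, or the listed matched progressions of $b$ cover all $k\ge r$.

3) $H^kb\in\operatorname{cone}D_G^{r'}$ for all $b\in\mathcal B$ and $0\le k<r$.

4) For each $b\in\mathcal B\setminus\mathcal B_1$, the vector $H^rb$ lies in the cone generated by

$$\{H^kb'\mid b'\in\mathcal B,\ 0\le k<r\}\ \cup\bigcup_{b'\in\mathcal B_1}D_{b'}^{r'}.\tag{6}$$

Conditions 1, 3 and 4 are decidable by (F1) and Carathéodory's theorem. Condition 2 is decidable by Section II. We enumerate candidates until we have certificates for both inclusions.

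*A certificate proves the inclusion.* Let $C'$ be the closed cone generated by the vectors $H^kb$ with $k<r$ or $b\in\mathcal B_1$. Those with $k<r$ lie in $C_G$ by condition 3. Each of the others is zero or proportional to an element of $D_G$, by condition 2. The factor of proportionality is positive, because condition 1 makes $c$ positive on both vectors. Thus $C'\subseteq C_G$.

The cone $C'$ contains (6), so condition 4 gives $HC'\subseteq C'$. It also contains $\mathcal B$. Hence $C_H\subseteq C'\subseteq C_G$.

*Certificates exist if the cones are equal.* The compact set $D_G\cup D_H$ lies in a pointed cone and omits the origin. So condition 1 holds for some $c$ and all large $r$. Let $\mathcal B_1$ be the set of matched generators. Then condition 2 holds for all large $r$.

By Theorem 2.7(ii), we may also take $r$ so large that $H^kb$ is not extreme when $b\notin\mathcal B_1$ and $k\ge r$. By Theorem 2.7(i), an extreme vector in $\Omega_b$ lies in $D_{\omega_b}$ with $\omega_b\in\mathcal B_1$. Every extreme ray is therefore spanned by a vector that belongs to (6) for large $r'$.

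Each point of the common cone is a finite sum of extreme vectors. By Lemma 2.3, it is also a finite conic combination of points of $D_G$. Conditions 3 and 4 involve finitely many points, so they hold for large $r'$. The same argument gives a certificate for the reverse inclusion.

Exactly one of the two searches stops, and it gives the correct answer. ∎

The proof gives no bound on the running time. It does apply to the objective function of an R-LD-LP, and to loops with rational inputs.

*Corollary 3.2:* For rational data, it is decidable whether $\mathcal S(P,G)\subseteq Q$. In particular, it is decidable whether a given rational number is a lower bound on the optimal value of an R-LD-LP.

*Proof:* By invariance, the inclusion holds exactly when $\mathcal S(P,G)=\mathcal S(P\cap Q,G)$. ∎

*Corollary 3.3:* For rational data, it is decidable whether $\mathcal S(P,G)\cap\mathbb Q^n=\mathcal S(Q,H)\cap\mathbb Q^n$.

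*Proof:* We use a descent to rational subspaces, as in [6]. The span $V$ of the cone $\hat{\mathcal S}$ in Lemma 2.1 is the orthogonal complement of a lineality space, so it is computable. Let $V_0$ be the real span of $V\cap\mathbb Q^{n+1}$. It is computable and invariant under $\operatorname{diag}(G,1)$.

If $V_0\ne V$, add the equations $(x,1)\in V_0$ to $P$. This replaces $\hat{\mathcal S}$ by $\hat{\mathcal S}\cap V_0$, which lowers its dimension and preserves the rational feasible points. Eventually $V_0=V$. Rational points are then dense in $\hat{\mathcal S}$, and hence in the feasible set. Do this for both systems and apply Theorem 3.1. ∎

## IV. Undecidability of inclusion

If $(Q,H)$ satisfies the three hypotheses of Section I, then $\mathcal S(Q,H)$ is a computable polytope, and Corollary 3.2 decides inclusion. We now show that dropping any one of the three leads to undecidability.

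The idea is that minimizing a linear function over the set of Example 2.1 measures the distance from a real number to the positive integers. The second system supplies a sequence of linear functions that probes every integer vector. Below, $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm.

We use the negative solution of Hilbert's tenth problem [19]. There is a polynomial $F\in\mathbb Z[\nu,t_1,\ldots,t_N]$ such that no algorithm decides, given $\nu\in\mathbb N$, whether $F(\nu,\cdot)$ has a zero in positive integers. Call $\nu$ *solvable* if it has one.

*Lemma 4.1:* There are fixed rational matrices $A,G_0,H_0$, with $\|G_0\|_\infty<1$ and $\|H_0\|_\infty<1$, and a rational vector $q$ computable from $\nu$, with the following properties.

(i) If $\nu$ is solvable, there is a rational $v$ such that $AG_0^jv\ge0$ for all $j\ge0$ and $q^TH_0^kv<0$ for some $k$.

(ii) If $\nu$ is not solvable, $\eta\ge0$, and $AG_0^jv\ge-\eta\mathbf 1$ for all $j\ge0$, then $q^TH_0^kv\ge-\eta$ for all $k\ge0$.

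*Proof:* Write $F(t)$ for $F(\nu,t)$, and let $d$ bound its degree in $t$ for all $\nu$. For $x=(s,y,z)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, put

$$p_i(j):=z_i-(2j+1)y_i+j(j+1)s.$$

**A family of linear forms.** From $\nu$, compute an integer $\kappa$ such that $K(t):=\kappa(1+\|t\|^2)^d$ bounds $\|\nabla F(t')\|^2$ whenever $\|t'-t\|_\infty\le\frac12$. Define

$$\varphi_t(x):=\big(2F(t)^2-1\big)s+2K(t)\sum_{i=1}^N\big(z_i-2t_iy_i+t_i^2s\big).$$

Given $t\in[\frac12,\infty)^N$, choose a vector $m$ of positive integers with $\|t-m\|_\infty\le\frac12$. Put $\theta_i=t_i-m_i+\frac12\in[0,1]$. Expanding gives

$$\varphi_t(x)=\sigma s+2K(t)\sum_{i=1}^N\big(\theta_ip_i(m_i)+(1-\theta_i)p_i(m_i-1)\big),\tag{7}$$

where $\sigma=2F(t)^2+2K(t)\|t-m\|^2-1$. If $\nu$ is not solvable, then $\sigma\ge0$, because

$$1\le F(m)^2\le2F(t)^2+2\big(F(m)-F(t)\big)^2\le\sigma+1.$$

**A sequence of test points.** Choose Gaussian primes $\pi_1,\ldots,\pi_N$ whose norms are distinct primes congruent to $1$ modulo $4$. Let $\vartheta_i$ be the argument of $\pi_i/\bar\pi_i$. These angles have rational sines and cosines. By unique factorization, the numbers $\pi_i/\bar\pi_i$ satisfy no nontrivial multiplicative relation. Put

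$$t_i(k):=\frac{k+1}{1+(k+1)\cos^2(k\vartheta_i)}\in\big[\tfrac12,\,k+1\big].$$

By (F2), every point of $[1,\infty)^N$ is a limit point of $t(k)$. Clear denominators by setting

$$\psi_k:=\Delta_k\,\varphi_{t(k)},\qquad\Delta_k:=\prod_{i=1}^N\big(1+(k+1)\cos^2(k\vartheta_i)\big)^{2d+2}>0.$$

Let $f(k)$ be the vector of all monomials of degree at most $3N(2d+2)$ in $k$, $\cos(k\vartheta_i)$ and $\sin(k\vartheta_i)$. The addition formulas give $f(k+1)=Rf(k)$ for a fixed rational matrix $R$. Moreover,

$$\psi_k(x)=g^T\big(f(k)\otimes x\big)$$

for a rational vector $g$ computable from $\nu$.

**The two systems.** The state is $v=(x,\xi)$, where $\xi$ has the dimension of $f(0)\otimes x$. The rows of $A$ are the forms $s$, $z_i-y_i$ and $\pm\xi_r$. Define two fixed linear maps and a linear form by

$$\begin{aligned}U(s,y,z,\xi)&=(s,\ y-s\mathbf 1,\ z-2y+s\mathbf 1,\ 0),\\ V(x,\xi)&=\big(0,\ (R\otimes I)(\xi+f(0)\otimes x)\big),\\ \ell(x,\xi)&=g^T\big(\xi+f(0)\otimes x\big).\end{aligned}$$

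As in (2), the form $z_i-y_i$ takes the value $p_i(j)$ at $U^jv$. Also,

$$\ell(V^kv)=\psi_k(x)+g^T(R^k\otimes I)\xi\qquad(k\ge0).\tag{8}$$

Let $G_0=U/5$, so that $\|G_0\|_\infty=4/5$. Let $H_0=V/L$, where $L$ is a fixed integer larger than $5$, $\|V\|_\infty$ and $\|R\|_\infty$. We will take $q^T=\ell/\kappa'$ for a positive integer $\kappa'$.

**Proof of (ii).** The hypothesis gives $s\ge-\eta$, $\|\xi\|_\infty\le\eta$ and $p_i(j)\ge-5^j\eta$. For $t=t(k)$ we have $1\le m_i\le k+1$. By (7) and (8),

$$\ell(V^kv)\ge-\eta\Big[\Delta_k\big(\sigma+2NK(t(k))\,5^{k+1}\big)+\|g\|_1\|R\|_\infty^k\Big].$$

The numbers $\Delta_k$, $\sigma$ and $K(t(k))$ are bounded by polynomials in $k$ that are computable from $\nu$. We can therefore compute $\kappa'$ such that the bracket is at most $\kappa'L^k$ for all $k$. This gives $q^TH_0^kv\ge-\eta$.

**Proof of (i).** Let $F(m)=0$, and take $s=1$, $y_i=m_i$, $z_i=m_i^2$ and $\xi=0$. Then $p_i(j)=(m_i-j)(m_i-j-1)\ge0$ for all $j$, so $AG_0^jv\ge0$. Also $\varphi_m(x)=-1$. For $k$ with $t(k)$ close enough to $m$, we have $\psi_k(x)<0$. Now apply (8). ∎

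*Theorem 4.2:* In each of the following settings, there are a fixed dimension, fixed rational matrices $G,H$, and a fixed rational polyhedron $P$ for which it is undecidable, given a rational polyhedron $Q$, whether $\mathcal S(P,G)\subseteq\mathcal S(Q,H)$.

(a) $P$ and $Q$ are origin-symmetric polytopes with the origin in their interiors, and $\|G\|_\infty,\|H\|_\infty\le1$.

(b) $P$ and $Q$ are polytopes containing the origin, and $\rho(G),\rho(H)<1$.

(c) $P$ and $Q$ are polyhedra with the origin in their interiors, and $\rho(G),\rho(H)<1$.

*Proof:* In each setting, we arrange that inclusion holds exactly when $\nu$ is not solvable. Let $\mathcal C$ be the unit ball of the maximum norm in the space of Lemma 4.1. It is invariant under $G_0$ and $H_0$.

For (a), add a scalar coordinate $h$. Let $G=\operatorname{diag}(1,G_0)$, $H=\operatorname{diag}(1,H_0)$, and

$$\begin{aligned}P&=\{(h,v)\in[-1,1]\times\mathcal C\mid\|h\mathbf 1-Av\|_\infty\le1\},\\ Q&=\{(h,v)\in[-1,1]\times\mathcal C\mid|h-q^Tv|\le1\}.\end{aligned}$$

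Suppose that $\nu$ is not solvable and $(h,v)\in\mathcal S(P,G)$. Lemma 4.1(ii) with $\eta=1-h$ gives $h-q^TH_0^kv\le1$ for all $k$. Applying this to $(-h,-v)$ gives the lower bound $-1$. Hence $(h,v)\in\mathcal S(Q,H)$.

If $\nu$ is solvable, take $v$ from Lemma 4.1(i). For small $\varepsilon>0$, the point $(1,\varepsilon v)$ lies in $\mathcal S(P,G)$ but not in $\mathcal S(Q,H)$.

For (b), take $G=G_0$, $H=H_0$, $P=\mathcal C\cap\{Av\ge0\}$ and $Q=\mathcal C\cap\{q^Tv\ge0\}$. Use part (ii) of the lemma with $\eta=0$, and a small positive multiple of the vector in part (i).

For (c), take $G=G_0$, $H=H_0$, $P=\{Av\ge-\mathbf 1\}$ and $Q=\{q^Tv\ge-1\}$. Use part (ii) with $\eta=1$, and a large positive multiple of the vector in part (i). ∎

The same contrast appears within a single R-LD-LP.

*Corollary 4.3:* Let $\mathcal S$ be a set of the form (1) and $T$ a matrix, both given by rational data. For invertible $T$, it is decidable whether $T\mathcal S=\mathcal S$. For general $T$, it is undecidable whether $T\mathcal S\subseteq\mathcal S$.

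*Proof:* The first claim follows from Theorem 3.1, since $T\mathcal S(P,G)=\mathcal S(TP,TGT^{-1})$. For the second, take the data of Theorem 4.2(a) and let

$$\mathcal S=\mathcal S\big(P\times Q,\operatorname{diag}(G,H)\big)=\mathcal S(P,G)\times\mathcal S(Q,H).$$

With $T(x,x')=(0,x)$, we have $T\mathcal S\subseteq\mathcal S$ exactly when $\mathcal S(P,G)\subseteq\mathcal S(Q,H)$. ∎
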